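\documentclass[11pt,letterpaper]{article}
\usepackage[in]{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathpazo,float,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\relu}{\mathrm{relu}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\raff}{\rho_{\mathrm{aff}}}
\newcommand{\ropt}{\rho_{\mathrm{opt}}}
\newcommand{\rone}{\rho_{\mathrm{one}}}
\newcommand{\rsep}{\rho_{\mathrm{sep}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Largest Region on Which One SDP Bound Certifies\\ a ReLU Policy under Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
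We determine how large a region of states can be certified when a ReLU policy is designed for the global semidefinite programming (SDP) bound, taken without interval constraints on the neurons. The safety specification is a system of linear inequalities in the state and the control, and the region is a Euclidean ball or a box in dimension $d$. If the inequalities are verified through one SDP bound, the best radius over networks of all widths and depths is given exactly by a convex program whose size does not depend on the network. Its solution supplies the weights of a near-optimal network, in polynomial time when the specification is symmetric. On balls, this radius is at least the geometric mean of the radii of the best affine policy and of the best policy of any kind. For symmetric specifications on balls, certification therefore costs a factor of at most $d^{1/4}$, while affine policies can lose order $\sqrt d$. The exponent $1/4$ is optimal for networks of every size, even with a separate SDP bound for each inequality. For symmetric specifications on boxes, verified through one bound, the worst-case exponent is $1/2$, the same as for affine policies.
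\end{abstract}

\section{Introduction}

A safety certificate for a neural policy has to cover every state in which the policy may be used. These states fill a large region, often in high dimension. The designer is free to choose a network that suits the verifier, so the relevant quantity is the largest region that the verifier can certify for \emph{some} network.

Soletskyi and Dalrymple~\cite{SD} proposed to train networks under the SDP bound of~\cite{RSL}, computed over the whole region at once. Their nonconvex ADMM scheme produced certified classifiers on Euclidean balls up to dimension $40$, but its accuracy on boxes had collapsed by dimension $5$. Their stated goal is safe control, which raises three questions. Can training under the bound be solved to global optimality? How does a certified neural policy compare with the best safe policy, and with a linear controller? Is the difference between balls and boxes intrinsic to the bound?

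For linear constraints on the state and the control, the standard tractable choice is an affine policy~\cite{BGGN}. Architectures that enforce constraints by interpolating toward a safe affine policy~\cite{CCL} inherit its region. Affine policies can lose a power of the dimension, and the approximation ratios in~\cite{KSA,ERRS} for the related zonotope containment problem are $\sqrt d$ up to logarithmic factors. Better guarantees are known for covering constraints~\cite{BEG}. The closest work to ours is that of Xu and Burer~\cite{XB} and of Hanasusanto and Kuhn~\cite{HK}, who bound the value of two-stage robust problems by semidefinite relaxations. These relaxations show that safe controls exist but do not produce a verified network. On the neural side, SDP bounds have been used to analyze given controllers~\cite{HFMP}, and Calafiore and El Ghaoui~\cite{CE} give a certified separation between ReLU and linear controllers on a scalar system.

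We answer the three questions for linear constraints, with the certified radius as the objective. First, a relaxation of the type in~\cite{XB} equals the optimum over all ReLU networks verified through one SDP bound. Its dual solution defines a complementarity problem, and an unrolled solver for that problem is a near-optimal network. Second, on balls this optimum is at least the geometric mean of the affine and the unrestricted optimum. On explicit examples no network exceeds the geometric mean by more than a constant factor, even if every constraint receives its own SDP bound. Third, on boxes the worst-case exponent with one bound and symmetric constraints is no better than that of affine policies. All results concern the relaxation used in~\cite{SD}, which has no interval constraints on hidden neurons.

\section{Preliminaries}

This section fixes the control problem, recalls the SDP bound, and defines two ways to apply it to several inequalities.

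\subsection{Setup}

A \emph{specification} is a system of $m$ inequalities in a state $x\in\R^d$ and a control $u\in\R^k$,
\begin{equation}\label{eq:spec}
Ax+Bu\le\one .
\end{equation}
We write $a_i,b_i$ for the rows of $A,B$. The specification is \emph{symmetric} if its rows come in opposite pairs $\pm(a_i,b_i)$, as they do for two-sided limits on states and actuators.

Any linear system that is strictly feasible at $x=0$ takes the form~\eqref{eq:spec} after shifting $u$ and scaling the rows. One example is a one-step safety filter for linear dynamics. Another is steering a linear system to a polyhedral target within a fixed horizon while staying in a polyhedral safe set. There $x$ is the initial state and $u$ is the whole control sequence.

The region is $D_\rho=\{x:\|x\|_p\le\rho\}$ with $p=2$ or $p=\infty$. A policy $\pi$ is \emph{safe} on $D_\rho$ if $u=\pi(x)$ satisfies~\eqref{eq:spec} throughout $D_\rho$. Let $\ropt$ be the largest radius at which a safe policy exists, and $\raff$ the largest at which a safe affine policy exists. We assume $\ropt<\infty$. By Farkas' lemma,
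\begin{equation}\label{eq:farkas}
\frac1{\ropt}=\max_{x\in D_1,\ y\in Y}y^TAx,\qquad Y=\{y\ge0:\ \one^Ty=1,\ B^Ty=0\}.
\end{equation}
Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the spectral norm.

\subsection{SDP bound computation}

A network has activations $z_j=\relu(\hat z_j)$, where $\hat z_j$ is an affine function of $x$ and of earlier activations. Its output $\pi$ is affine in $(x,z)$. We call the network \emph{plain} if each layer, including the output, reads only the preceding layer. This is the architecture of~\cite{SD}. Our constructions are plain, and our impossibility results allow arbitrary skip connections.

We treat $(x,z)$ as free variables and write the SDP matrix as a \emph{pseudo-expectation}. This is a linear functional $\pE$ on quadratic polynomials with $\pE1=1$ and $\pE\phi^2\ge0$ for all affine $\phi$. It is nonnegative on every nonnegative quadratic. We call $\pE$ \emph{feasible} if every neuron satisfies
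\begin{equation}\label{eq:neuron}
\pE z_j\ge0,\qquad \pE(z_j-\hat z_j)\ge0,\qquad \pE\,z_j(z_j-\hat z_j)=0,
\end{equation}
and the input satisfies
\begin{equation}\label{eq:input}
\pE|x|^2\le\rho^2\quad(p=2),\qquad\qquad \pE x_l^2\le\rho^2\ \text{ for all }l\quad(p=\infty).
\end{equation}
For a quadratic $f(x,z)$, the bound $\SDP_\rho(f)$ is the maximum of $\pE f$ over feasible $\pE$.

\subsection{Certificates for several inequalities}

Put $g_i(x,z)=\ip{a_i}x+\ip{b_i}{\pi(x,z)}$. The network is \emph{certified by separate bounds} at radius $\rho$ if $\SDP_\rho(g_i)\le1$ for every $i$.

The method of~\cite{SD} maintains a single SDP, so the $m$ inequalities must first be merged. A \emph{monitor} is a convex quadratic $f(x,z)$, possibly affine, such that $g_i\le f$ for all $i$ on the convex set
\[
L_\rho=\{(x,z):\ x\in D_\rho,\ z\ge0,\ z\ge\hat z\}.
\]
The network is \emph{certified by one bound} if it has a monitor with $\SDP_\rho(f)\le1$. The choice of monitor is free. In particular, the definition covers any $m$ dual certificates that share their multipliers for the quadratic constraints, since their common part is a monitor.

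One bound implies separate bounds. Indeed, the mean of a feasible $\pE$ lies in $L_\rho$, so convexity gives $\pE g_i\le\pE f$.

\section{Methods}

We now state the training task and replace it by a convex program in which no network appears.

\subsection{Main task}

Let $\rone$ be the supremum of the radii at which some ReLU network is certified by one bound. Define $\rsep$ in the same way for separate bounds. Width, depth and weights are unrestricted, and $\rone\le\rsep\le\ropt$. We want to compute $\rone$, build a network that approaches it, and compare both radii with $\raff$ and $\ropt$.

\subsection{Convex optimization problem}

Following~\cite{XB,HK}, we relax the bilinear problem~\eqref{eq:farkas}. Let $\kappa$ be the maximum of $\pE\,y^TAx$ over pseudo-expectations in $(x,y)$ that satisfy~\eqref{eq:input} with $\rho=1$ and
\begin{align}
&\pE\,(\one^Ty-1)\phi=0,\quad \pE\,(B^Ty)\phi=0 &&\text{for all affine }\phi,\label{eq:Ra}\\
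&\pE\,y_iy_j\ge0 &&\text{for all }i,j,\label{eq:Rb}\\
&\|\pE\,y_ix\|_p\le\pE\,y_i &&\text{for all }i.\label{eq:Rc}
\end{align}
The moment matrix has order $1+d+m$, and $\kappa\ge1/\ropt>0$.

The variables of the dual program are a number $c$, a vector $\mu\ge0$ in $\R^d$, an entrywise nonnegative $m\times m$ matrix $M$, affine maps $h(x,y)\in\R$ and $u(x,y)\in\R^k$, and an affine map $\ell(x)\in\R^m$ that is nonnegative on $D_1$. Put $|\mu|_*=\max_{x\in D_1}\sum_l\mu_lx_l^2$ and
\begin{equation}\label{eq:slack}
s(x,y)=h\one-Ax-Bu-My-\ell(x).
\end{equation}
The dual program is
\begin{equation}\label{eq:dual}
\inf\ c+|\mu|_*\qquad\text{subject to}\qquad Q:=c+\sum_l\mu_lx_l^2+y^Ts-h\ge0\ \text{ for all }(x,y).
\end{equation}

To see why this program describes a policy, take $x\in D_1$ and suppose that $y$ solves the complementarity problem $y\ge0$, $s\ge0$, $y^Ts=0$. Then~\eqref{eq:slack} gives $Ax+Bu\le h\one$, and $Q\ge0$ gives $h\le c+|\mu|_*$. The condition $Q\ge0$ also forces $s$ to be monotone in $y$, so a ReLU iteration can solve the problem approximately.

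\subsection{Training scheme}\label{sec:scheme}

The scheme has a regularization parameter $\delta$, a step size $\eta$ and a depth $T$, all chosen in Appendix~\ref{app:exact}.
\begin{enumerate}
\item Find a near-optimal feasible solution of~\eqref{eq:dual}.
\item Add $\delta$ to $c$, add $\delta(1+\one^Ty)$ to $h$, and add $\delta(\one\one^T-I)$ to $M$. This adds exactly $\delta|y|^2$ to $Q$.
\item Starting from $y^0=0$, form the layers $y^{t+1}=\relu\big(y^t-\eta\,s(x,y^t)\big)$ for $t<T$.
\item Output $u(x,\bar y)$, where $\bar y=\frac1T\sum_{t=1}^Ty^t$.
\item If the resulting network $\pi$ has a monitor with bound $\kappa'$ on $D_1$, return $x\mapsto\pi(\kappa'x)/\kappa'$.
\end{enumerate}
Unrolled solvers and their link with monotone operators are well known~\cite{GL,WK}. Here we need more than convergence on actual inputs. The guarantee must follow from the constraints~\eqref{eq:neuron} and~\eqref{eq:input} alone, and the averaging in step 4 makes this possible.

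\section{Results}

The main theorem says that the scheme is optimal for every specification.

\begin{theorem}\label{thm:exact}
For every specification and $p\in\{2,\infty\}$,
\[
\rone=1/\kappa .
\]
The supremum is approached by plain networks of width $m+d+k$ with affine monitors. For a symmetric specification with rational data, such a network certified at radius $(1-\varepsilon)\rone$ can be computed in time polynomial in the input length and $1/\varepsilon$.
\end{theorem}

Next we locate this radius between the affine and the unrestricted optimum.

\begin{theorem}\label{thm:ball}
Let $p=2$.
\begin{enumerate}
\item Every specification satisfies $\rone\ge\sqrt{\raff\,\ropt}$. Consequently $\rone\ge d^{-1/2}\ropt$ always, and $\rone\ge d^{-1/4}\ropt$ for symmetric specifications.
\item For every $d=2^r-1\ge3$ there is an explicit symmetric specification with $m=2(d+1)^2$ and
\[
\raff=\frac1d,\qquad \frac34\,d^{-3/4}\le\rone\le\rsep\le26\,d^{-3/4},\qquad \ropt\ge\frac1{\sqrt{3d}}.
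\]
For this specification, no polynomial policy of degree $e\ge1$ is safe beyond radius $e/d$.
\item For every $d$ there is a specification, not required to be symmetric, with $\ropt\ge1/2$ and $\rsep\le8/\sqrt d$.
\end{enumerate}
\end{theorem}

In part 2, a certified network of polynomial size covers a radius larger by order $d^{1/4}$ than any affine policy. A polynomial policy needs degree of order $d^{1/4}$ to match it, whether or not it comes with a certificate. On boxes the worst-case gain disappears.

\begin{theorem}\label{thm:box}
Let $p=\infty$. Every symmetric specification satisfies $\rone\ge\raff\ge d^{-1/2}\ropt$. For every $\varepsilon>0$ there are symmetric specifications of arbitrarily large dimension $d$, with $m=O(d\log^2d)$, for which
\[
\rone\le d^{-1/2+\varepsilon}\ropt .
\]
\end{theorem}

\begin{table}[H]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Region and specification & Affine policy & One bound & Separate bounds\\ \hline
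Ball, symmetric & $1/2$ & $1/4$ & $1/4$\\
Ball, general & $1$ & $1/2$ & $1/2$\\
Box, symmetric & $1/2$ & $1/2$ & at most $1/2$\\ \hline
\end{tabular}
\caption{Exponent of $d$ in the worst-case ratio of $\ropt$ to the achievable radius}
\label{tab}
\end{table}

In practice one also wants to keep a policy that was trained for reward. On balls this is possible wherever that policy has a safety margin.

\begin{proposition}\label{prop:nominal}
Let $p=2$, let the specification be symmetric, and let $\pi_0$ be any plain network. Take $0<\alpha\le1/2$ and $\rho<2\sqrt{\alpha(1-\alpha)\raff\ropt}$. Then some plain network is certified by one bound at radius $\rho$ and equals $\pi_0$ at every $x\in D_\rho$ with $Ax+B\pi_0(x)\le(1-\alpha)\one$.
\end{proposition}

Theorem~\ref{thm:exact} is proved in Appendix~\ref{app:exact}, Theorem~\ref{thm:ball} and Proposition~\ref{prop:nominal} in Appendix~\ref{app:ball}, and Theorem~\ref{thm:box} in Appendix~\ref{app:box}.

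\section{Discussion}

Theorem~\ref{thm:exact} separates failures of the optimizer from failures of the bound. Below radius $1/\kappa$ the scheme gives a certified network. Above it, no optimizer, architecture or monitor can succeed with one bound. The threshold can be computed before any training takes place.

Table~\ref{tab} shows the same contrast between the two norms that~\cite{SD} observed for classifiers. The example for boxes exposes its cause. The relaxation accepts a distribution of states with rare large coordinates, because their second moments and conditional means look like those of a distribution on the box.

Several cases remain open. For separate bounds we know the worst-case exponents on balls, but neither an efficiently computable formula for each specification nor the exponent on boxes. Our impossibility results do not cover interval constraints, branching or higher levels of the sum-of-squares hierarchy. The positive results do not cover nonlinear dynamics or feedback against disturbances that arrive over time. We have not optimized the polynomial that bounds the depth, and we report no experiments.

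\section{Conclusion}

For linear safety specifications, maximizing the radius certified by one SDP bound over all ReLU networks is a convex problem. For symmetric specifications it yields a near-optimal network in polynomial time. On balls that network loses at most order $d^{1/4}$ against the best safe policy, and no network certified by this relaxation does better in the worst case. On boxes, improving the worst-case exponent of affine policies requires more than one bound or a stronger relaxation.

\appendix

\section{Proof of the exact formula}\label{app:exact}

We use conic duality in the following form. If a conic program is strictly feasible and has finite value, then its dual has the same value and attains it.

\subsection{No network exceeds $1/\kappa$}

Take an optimal $\pE$ in the definition of $\kappa$. The affine functions of $(x,y)$, with the inner product $\ip\phi\psi=\pE\phi\psi$ and modulo null vectors, form a Euclidean space. In this space \eqref{eq:Ra} and \eqref{eq:Rb} read
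\[
\sum_iy_i=1,\qquad B^Ty=0,\qquad \ip{y_i}{y_j}\ge0 .
\]
Let $\mathcal C$ be the cone generated by $y_1,\dots,y_m$.

Suppose that a network with monitor $f$ is certified at radius $\rho$. We evaluate it on vectors of this space. Assign the vector $\rho x_l$ to the $l$-th input. Then, neuron by neuron, let $z_j$ be the projection of $\hat z_j$ onto $\mathcal C$. The optimality conditions for the projection, together with $z_j\in\mathcal C$, give
\begin{equation}\label{eq:moreau}
\ip{z_j}{z_j-\hat z_j}=0,\qquad\ip{y_i}{z_j-\hat z_j}\ge0,\qquad\ip{y_i}{z_j}\ge0 .
\end{equation}
Summing the inequalities over $i$ shows that the Gram matrix of $(1,\rho x,z)$ is a feasible pseudo-expectation $\pE'$ for the network. Thus $\pE'f\le1$.

Put $\omega_i=\ip{y_i}1=\sum_j\ip{y_i}{y_j}$. If $\omega_i=0$ then $y_i=0$, and we omit this index. Otherwise, let $w_i$ be the point whose coordinates are the inner products of the vectors $(\rho x,z)$ with $y_i/\omega_i$. By~\eqref{eq:Rc} and~\eqref{eq:moreau}, $w_i\in L_\rho$. Since $B^Ty=0$,
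\[
\rho\kappa=\sum_i\ip{y_i}{g_i}=\sum_i\omega_i\,g_i(w_i)\le\sum_i\omega_if(w_i).
\]

It remains to bound the last sum by $\pE'f$. Write $f$ as an affine function plus squares of affine functions $\phi$. The affine part contributes equally to both quantities. For a square we need $\sum_i\ip{y_i}\phi^2/\omega_i\le\ip\phi\phi$. This holds because the Gram matrix of the vectors $y_i/\sqrt{\omega_i}$ is similar to a stochastic matrix, and so has norm at most $1$. Hence $\rho\kappa\le1$.

\subsection{The network}

The following lemma allows an extra input $r$, produced by a given plain network $\pi_0$. This is needed only for Proposition~\ref{prop:nominal}. We write $\xi=(x,r)$, or $\xi=x$ if $\pi_0$ is absent.

\begin{lemma}\label{lem:net}
Let $s,u,h$ be affine in $(\xi,y)$, and let $\Theta=\partial s/\partial y$. Suppose that $c\in\R$, $\mu\ge0$ and $\delta>0$ satisfy
\begin{align}
Ax+Bu+s&\le h\one&&\text{whenever }x\in D_\rho,\ y\ge0,\label{eq:i}\\
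h+\delta|y|^2&\le c+\textstyle\sum_l\mu_l\xi_l^2+y^Ts&&\text{for all }(\xi,y).\label{eq:ii}
\end{align}
Let $c'=c+\SDP_\rho(\sum_l\mu_l\xi_l^2)$, computed for $\pi_0$. Take $\varepsilon,\eta>0$ with $\eta\|\Theta\|^2\le\delta$, put $\Lambda=1/\eta+\|\Theta\|$, and take an integer $T\ge m\eta\Lambda^2/\varepsilon$.

Then there is a plain network $\pi$, with $T$ more hidden layers than $\pi_0$, and an affine monitor $f$ such that $\SDP_\rho(f)\le c'+\varepsilon$. Moreover, $\pi(x)=u(\xi,0)$ at every $x\in D_\rho$ where $s(\xi,0)\ge0$.
\end{lemma}

\begin{proof}
\emph{Wires.} A wire passes a value $w$ through one layer as $o=H-\relu(H-w)$, where $H$ is a large constant. Its overflow $e=w-o$ is the quantity $z-\hat z$ of its neuron, so $e\ge0$ on $L_\rho$. For feasible $\pE$, the constraints~\eqref{eq:neuron} give $\pE e\ge0$ and $\pE oe=H\pE e$. Thus $\pE w^2=\pE o^2+\pE e^2+2H\pE e$, and
\begin{equation}\label{eq:wire}
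\pE o^2\le\pE w^2,\qquad \pE e\le\pE w^2/(2H).
\end{equation}

\emph{Layers.} Carry $x$ on wires alongside $\pi_0$, and let $\xi^0$ consist of this copy and of $r$. Starting from $y^0=0$, set
\[
y^{t+1}=\relu\big(y^t-\eta\,s(\xi^t,y^t)\big),
\]
and let $\xi^{t+1}$ be a wire copy of $\xi^t$. Put $\bar\xi=\frac1T\sum_{t=0}^{T-1}\xi^t$ and $\bar y=\frac1T\sum_{t=1}^Ty^t$. The vector $u(\bar\xi,\bar y)$ is a sum of affine functions of the pairs $(\xi^t,y^t)$. We carry its partial sums on $k$ further wires and call the final sum $\pi$.

For large $H$ no wire overflows on an actual input in $D_\rho$. If also $s(\xi,0)\ge0$, then every $y^t$ is zero. This proves the last claim.

\emph{The monitor.} Write $\Delta^t=y^{t+1}-y^t$. On $L_\rho$ we have $y^t\ge0$ and $\Delta^t+\eta s(\xi^t,y^t)\ge0$. Averaging over $t<T$ gives
\[
s(\bar\xi,\bar y)\ge-\frac1T\Big(\frac I\eta-\Theta\Big)y^{\mathrm{end}}\ge-\frac\Lambda T(\one^Ty^{\mathrm{end}})\one,
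\]
where $y^{\mathrm{end}}$ is the last iterate. Let $E$ be the sum of all overflows. The differences $\bar\xi-\xi$ and $\pi-u(\bar\xi,\bar y)$ are linear combinations of overflows, with coefficients independent of $H$. Apply~\eqref{eq:i} at $(\xi,\bar y)$. It follows that, for some $\Lambda'$ independent of $H$,
\[
f=h(\bar\xi,\bar y)+\frac\Lambda T\one^Ty^{\mathrm{end}}+\Lambda'E
\]
is a monitor.

\emph{The bound.} Let $\pE$ be feasible. By~\eqref{eq:neuron}, $\pE\ip{y^{t+1}}{\Delta^t+\eta s(\xi^t,y^t)}=0$. Therefore
\begin{align*}
\eta\,\pE\ip{y^{t+1}}{s(\xi^t,y^{t+1})}
&=\pE\Big[\tfrac12\big(|y^t|^2-|y^{t+1}|^2-|\Delta^t|^2\big)+\eta\ip{y^{t+1}}{\Theta\Delta^t}\Big]\\
&\le\tfrac12\,\pE\Big[|y^t|^2-|y^{t+1}|^2+\eta\delta|y^{t+1}|^2\Big].
\end{align*}
Insert this in~\eqref{eq:ii} at $(\xi^t,y^{t+1})$ and average over $t$. By~\eqref{eq:wire}, wires do not increase second moments, so
\[
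\pE\Big[h(\bar\xi,\bar y)+\frac{|y^{\mathrm{end}}|^2}{2\eta T}\Big]\le c'.
\]
Since $\Lambda\one^Ty\le|y|^2/(2\eta)+m\eta\Lambda^2/2$ for all $y$, we obtain $\pE f\le c'+\varepsilon/2+\Lambda'\pE E$.

Finally, \eqref{eq:neuron} and the Cauchy--Schwarz inequality give $\pE z_j^2\le\pE\hat z_j^2$. Use this for the neurons that are not wires and~\eqref{eq:wire} for the wires. Layer by layer, the second moments of all wire inputs are then bounded independently of $H$. So $\pE E=O(1/H)$, and $\Lambda'\pE E\le\varepsilon/2$ for large $H$.
\end{proof}

\begin{proof}[Proof of the formula in Theorem~\ref{thm:exact}]
The program defining $\kappa$ is the conic dual of~\eqref{eq:dual}. Indeed, $c$ gives the normalization, $h$ and $u$ give~\eqref{eq:Ra}, $M$ gives~\eqref{eq:Rb}, $\ell$ gives~\eqref{eq:Rc}, and $\mu$ gives~\eqref{eq:input}. For $K>\|A\|$, the choice
\begin{equation}\label{eq:slater}
c=2K,\quad\mu=K\one,\quad h=K(1+\one^Ty),\quad M=K(\one\one^T-I),\quad u=0,\quad\ell=0
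\end{equation}
yields the positive definite quadratic $Q=K(1+|x|^2+|y|^2)-y^TAx$. Increasing $M$ and $\ell$ slightly gives a strictly feasible point. Hence~\eqref{eq:dual} has value $\kappa$.

Take a solution of value at most $(1+\varepsilon)\kappa$, and apply step 2 of Section~\ref{sec:scheme} with $\delta=\varepsilon\kappa$. Then~\eqref{eq:i} and~\eqref{eq:ii} hold with $\xi=x$ and $\rho=1$. Lemma~\ref{lem:net}, with accuracy $\varepsilon\kappa$, gives a network of width $m+d+k$ and a monitor with bound $\kappa'=(1+3\varepsilon)\kappa$. The rescaled network $\pi(\kappa'x)/\kappa'$ is certified at radius $1/\kappa'$. Together with the previous subsection, this proves $\rone=1/\kappa$.
\end{proof}

\subsection{Running time}

The depth depends on $\|\Theta\|$, so we must bound the size of a solution. Assume that the specification is symmetric, which gives $\one^TA=0$ and $\one^TB=0$. In this subsection, \emph{bounded} means bounded by a polynomial in $m$ and $d$.

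Let $\Pi$ be the orthogonal projector onto the range of $B$. The substitution $u=B^+(u'-Ax)$ replaces $(A,B)$ by $((I-\Pi)A,\Pi)$. After rescaling the state, we may also assume that the Frobenius norm of $A$ lies in $[1,2]$. The columns of $A$ now lie in $V=\{y:\one^Ty=0,\ \Pi y=0\}$, and $Y$ contains the ball of radius $1/m$ around $\one/m$ in $\one/m+V$. Also, \eqref{eq:Ra} and \eqref{eq:Rb} imply $\pE|y|^2\le1$. Hence $1/(m\sqrt d)\le\kappa\le2\sqrt d$.

Take a solution of~\eqref{eq:dual} of value at most $(1+\varepsilon)\kappa$, with $\varepsilon\le1$. On the affine space $\mathcal V=\R^d\times(\one/m+V)$,
\[
Q+y^TMy+y^T\ell(x)+\Big(|\mu|_*-\sum_l\mu_lx_l^2\Big)=c+|\mu|_*-y^TAx .
\]
Restrict to $|x|\le1/2$ and $|y-\one/m|\le1/(2m)$. There the right side is bounded, the four terms on the left are nonnegative, and $y_i\ge1/(2m)$. So $M$, $\ell$, $\mu$, $c$ and the restriction of $Q$ to $\mathcal V$ have bounded coefficients.

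Let $Q'\ge0$ be $Q$ composed with the orthogonal projection onto $\mathcal V$. The quadratic
\[
Q'-\Big(c+\sum_l\mu_lx_l^2-y^TAx-y^TMy-y^T\ell\Big)
\]
has bounded coefficients and vanishes on $\mathcal V$. The projection subtracts $\Pi y+(\one^Ty-1)\one/m$ from $y$. Hence this quadratic equals $(\one^Ty-1)h'-y^T\Pi u'$ for affine $h',u'$ with bounded coefficients. Replacing $(h,u)$ by $(h',u')$ gives a bounded solution of the same value.

We may therefore impose a polynomial bound on all variables in~\eqref{eq:dual}. The feasible set still contains an explicit ball of inverse polynomial radius near~\eqref{eq:slater}. The ellipsoid method then finds a feasible rational near-optimal solution in polynomial time. For this solution $\|\Theta\|$ is bounded, so we can take $1/\eta$ and $T$ polynomial in $m$, $d$ and $1/\varepsilon$. The second-moment bounds in Lemma~\ref{lem:net} grow at most exponentially with $T$, so $H$ needs only polynomially many bits. This completes the proof of Theorem~\ref{thm:exact}.\qed

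\section{Proofs for the ball}\label{app:ball}

\subsection{Comparison with affine policies}

The averaging argument in the following lemma is standard.

\begin{lemma}\label{lem:aff}
A symmetric specification has $\raff\ge\ropt/\sqrt d$ for both values of $p$. For $p=2$, every specification has $\raff\ge\ropt/d$.
\end{lemma}

\begin{proof}
Put $t=\ropt d^{-1/p}$. For each $\sigma\in\{\pm1\}^d$ choose a safe control $u_\sigma$ at the state $t\sigma$, and let $g_\sigma=tA\sigma+Bu_\sigma$. Take $\sigma$ uniformly at random.

In the symmetric case let $F=\E\,u_\sigma\sigma^T/t$, so that $A+BF=\E\,g_\sigma\sigma^T/t$. Since $\|g_\sigma\|_\infty\le1$, Bessel's inequality bounds the Euclidean norm of each row by $1/t$. Thus $u=Fx$ is safe whenever $|x|\le t$, and this ball contains $D_{\ropt/\sqrt d}$.

For a general specification and $p=2$, use $u=\E\,(1+\ip\sigma x/t)u_\sigma$. The weights are nonnegative for $|x|\le\ropt/d$, have mean $1$, and average the states $t\sigma$ to $x$. So this affine policy is safe there.
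\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}, part 1]
Let $u_0+Fx$ be safe on $D_\rho$, and let $J_i$ be the rows of $J=A+BF$. Then $\rho\|J_i\|_{p'}+\ip{b_i}{u_0}\le1$, where $p'$ is the dual exponent. Let $\pE$ attain $\kappa$ and put $\omega=\pE y\in Y$. Averaging with the weights $\omega$ gives, for both values of $p$,
\begin{equation}\label{eq:rows}
\sum_i\omega_i\|J_i\|_{p'}\le1/\rho .
\end{equation}
Now let $p=2$. By~\eqref{eq:Ra} and~\eqref{eq:Rb}, the vector $\pE\,y_iy$ lies in $\omega_iY$. Thus~\eqref{eq:farkas} gives $|A^T\pE\,y_iy|\le\omega_i/\ropt$. By the Cauchy--Schwarz inequality and~\eqref{eq:Ra},
\[
\kappa^2\le\pE|A^Ty|^2=\pE\ip{J^Ty}{A^Ty}=\sum_i\ip{J_i}{A^T\pE\,y_iy}\le\frac1{\rho\,\ropt}.
\]
Theorem~\ref{thm:exact} and Lemma~\ref{lem:aff} finish the proof.
\end{proof}

This estimate is a form of the inequality $|y|^2\le\|y\|_1\|y\|_\infty$. A similar halving of a baseline exponent was obtained for the $2\to4$ norm in~\cite{HT}.

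\subsection{An obstruction for separate bounds}

With separate bounds, each constraint may weight the neurons differently. We handle this with a kernel that stays nonnegative under every weighting. Recall that the reproducing kernel $G$ of an inner product on a finite-dimensional function space is defined by $\ip{G(\cdot,v)}\phi=\phi(v)$.

\begin{lemma}\label{lem:kernel}
Let $\theta>0$, and let $v_0=0,v_1,\dots,v_m\in\R^d$ satisfy $|\ip{v_i}{v_l}|\le\theta$ for $i\ne l$. Let $c_i\ge0$ with $\sum_ic_i\le2/9$. On affine functions, consider the inner product
\[
\int\phi\psi\,d\mathcal N(0,2\theta I)+\sum_ic_i\,\phi(v_i)\psi(v_i).
\]
Its reproducing kernel satisfies $G(v_a,v_b)\ge0$ for all $a,b$.
\end{lemma}

\begin{proof}
Write $G_{ab}=G(v_a,v_b)$. Diagonal entries are always nonnegative. For the Gaussian term alone, $G_{ab}=1+\ip{v_a}{v_b}/(2\theta)$, which lies in $[1/2,3/2]$ for $a\ne b$. Adding the term with index $l$ changes the kernel to
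\[
G_{ab}-\frac{c_l\,G_{al}G_{lb}}{1+c_lG_{ll}} .
\]
By induction, after a set $S$ of indices has been added, all distinct $a,b\notin S$ satisfy
\[
0\le\frac12-\frac94\sum_{l\in S}c_l\le G_{ab}\le\frac32 .
\]
For a given pair $a\ne b$, add these two indices last. Each of the last two steps divides $G_{ab}$ by a positive number.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $p=2$ and $\sum_ib_i=0$. Suppose that $\theta>0$ and $v_1,\dots,v_m\in\R^d$ satisfy
\[
\sum_ib_iv_i^T=0,\qquad|v_i|^2\le\theta d,\qquad|\ip{v_i}{v_l}|\le\theta\quad(i\ne l).
\]
Then $\rsep\,\tau\le\sqrt{55\,\theta d}$, where $\tau=\frac1m\sum_i\ip{a_i}{v_i}$.
\end{lemma}

\begin{proof}
Suppose that a network is certified by separate bounds at radius $\rho$. The dual of its SDP is strictly feasible. Indeed, the quadratic part of $|x|^2+\sum_j\gamma_jz_j(z_j-\hat z_j)$ is positive definite if the $\gamma_j>0$ are chosen small enough in turn. So for every $\varepsilon>0$ and every $i$ there are multipliers $\lambda_i,\alpha_{ij},\beta_{ij}\ge0$ and $\gamma_{ij}$ for which
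\[
Q_i=1+\varepsilon-g_i+\lambda_i(|x|^2-\rho^2)+\sum_j\Big[\gamma_{ij}z_j(z_j-\hat z_j)-\alpha_{ij}z_j-\beta_{ij}(z_j-\hat z_j)\Big]
\]
is positive definite in $(1,x,z)$. The coefficient of $z_j^2$ is $\gamma_{ij}$, so $\gamma_{ij}>0$.

Define probability measures $\nu_i=\frac2{11}\delta_{v_i}+\frac9{11}\mathcal N(0,2\theta I)$ on $\R^d$. We substitute affine functions of $v\in\R^d$ for the variables $(x,z)$, and use $\frac1m\sum_i\int Q_i\,d\nu_i\ge0$.

For the input take $x=tv$, with $t>0$ given by $t^2=11\rho^2/(20\theta d)$. Since $\int|v|^2d\nu_i\le20\theta d/11$, the terms with $\lambda_i$ contribute at most zero.

For neuron $j$, consider the inner product $\ip\phi\psi_j=\frac1m\sum_i\gamma_{ij}\int\phi\psi\,d\nu_i$. It is a positive multiple of an inner product from Lemma~\ref{lem:kernel}. Let $z_j$ be the affine function defined by
\[
\ip{z_j}\phi_j=\frac1m\sum_i\beta_{ij}\int\phi\,d\nu_i\qquad\text{for all affine }\phi .
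\]
With $\phi=z_j-\hat z_j$, this shows that the terms with $\gamma_{ij}$ and $\beta_{ij}$ cancel. Since $\int\phi\,d\nu_i=\frac2{11}\phi(v_i)+\frac9{11}\phi(0)$, the function $z_j$ is a nonnegative combination of the kernel functions at $0,v_1,\dots,v_m$. By Lemma~\ref{lem:kernel} it is nonnegative at these points. So the terms with $\alpha_{ij}$ contribute at most zero.

After the substitution, $\pi$ is affine in $v$. The two assumptions on $b_i$ therefore give $\frac1m\sum_i\int g_i\,d\nu_i=\frac2{11}t\tau$. Hence $\frac2{11}t\tau\le1+\varepsilon$. Letting $\varepsilon\to0$ gives $\rho\tau\le\sqrt{55\theta d}$.
\end{proof}

\subsection{The examples}

If $\sigma_l$ are four-wise independent uniform signs, then $X=\sum_l\sigma_l\zeta_l$ has $\E X^2=|\zeta|^2$ and $\E X^4\le3|\zeta|^4$. H\"older's inequality gives
\begin{equation}\label{eq:khin}
\E|X|\ge|\zeta|/\sqrt3 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ball}, part 2]
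We use the dual BCH vectors of~\cite{ABI}. Let $q=2^r$ and $n=q^2$. For $i=(\alpha,\beta)\in\mathbb F_q^2$, define the unit vector
\[
v_i=d^{-1/2}\big((-1)^{\mathrm{Tr}(\alpha t+\beta t^3)}\big)_{t\in\mathbb F_q\setminus\{0\}} .
\]
For uniform $i$, the signs are four-wise independent. Otherwise a nonempty set of at most four nonzero elements would satisfy $\sum t=\sum t^3=0$. Then also $\sum t^2=\sum t^4=0$, contradicting the Vandermonde determinant.

The Carlitz--Uchiyama bound~\cite{CU} states that $|\sum_{t\in\mathbb F_q}(-1)^{\mathrm{Tr}\,\phi(t)}|\le(e-1)\sqrt q$ for a polynomial $\phi$ of odd degree $e$. Hence $|\ip{v_i}{v_l}|\le(2\sqrt q+1)/d\le3/\sqrt d$ for $i\ne l$.

The task is to produce a demanded force $x=\frac1n\sum_ig_iv_i$ with $n$ actuators limited by $|g_i|\le1$. This is a Kashin representation problem~\cite{LV}. Let $V$ have rows $v_i$, so that $V^TV=\frac ndI$. Eliminating the equality gives the symmetric specification
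\[
\Big\|dVx+\Big(I-\frac dnVV^T\Big)u\Big\|_\infty\le1 .
\]
The feasible states form a set with support function $\zeta\mapsto\frac1n\sum_i|\ip{v_i}\zeta|$. By~\eqref{eq:khin}, $\ropt\ge1/\sqrt{3d}$.

The policy $u=0$ is safe at radius $1/d$. Now let a polynomial policy of degree $e\ge1$ be safe at radius $\rho$, and let $J_i$ be the gradient of $g_i$ at the origin. By Bernstein's inequality, a polynomial of degree at most $e$ that is bounded by $1$ on $[-1,1]$ has derivative at most $e$ at $0$. So $|J_i|\le e/\rho$. Differentiating $x=\frac1n\sum_ig_iv_i$ and taking the trace gives $d=\frac1n\sum_i\ip{J_i}{v_i}\le e/\rho$. In particular $\raff=1/d$, and part 1 gives $\rone\ge3^{-1/4}d^{-3/4}\ge\frac34d^{-3/4}$.

Finally, apply Lemma~\ref{lem:sep} with $\theta=3/\sqrt d$. Attach $v_i$ to the row $g_i\le1$ and the zero vector to the row $-g_i\le1$. Then $\tau=d/2$, so $\rsep\le2\sqrt{165}\,d^{-3/4}\le26\,d^{-3/4}$.
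\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}, part 3]
Choose a finite set of unit vectors $v_1,\dots,v_n$ that is invariant under signed permutations and whose convex hull contains $D_{1/2}$. Then $V^T\one=0$ and $V^TV=\frac ndI$. Consider the specification
\[
g=dVx+\Big(I-\frac dnVV^T-\frac1n\one\one^T\Big)u\le\one .
\]
A vector $g$ has this form exactly when $\one^Tg=0$ and $\frac1nV^Tg=x$. For $|x|\le1/2$, write $-x=\sum_i\lambda_iv_i$ as a convex combination and take $g_i=1-n\lambda_i$. Thus $\ropt\ge1/2$. Lemma~\ref{lem:sep}, with $\theta=1$ and $\tau=d$, gives $\rsep\le\sqrt{55/d}$. Part 1 then gives $\raff\le110/d$, as recorded in Table~\ref{tab}.
\end{proof}

\subsection{Keeping a given policy}

\begin{proof}[Proof of Proposition~\ref{prop:nominal}]
By symmetry there is a linear policy $Fx$ for which the rows of $J=A+BF$ satisfy $|J_i|\le1/\raff$. Put $\beta=1/(\raff\ropt)$. Scaling a safe control at the state $\ropt J_i/|J_i|$ gives $u_i$ with $AJ_i+Bu_i\le\beta\one$. If $J_i=0$, take $u_i=0$. Let $U$ have columns $u_i$. For $\sigma,\varepsilon>0$ define
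\[
S=JJ^T+\sigma BB^T+\varepsilon I,\qquad W=U-FJ^T-\sigma B^T,\qquad\tau=\frac{1-\alpha}{\beta+\varepsilon}.
\]
Every entry of $S+BW=AJ^T+BU+\varepsilon I$ is at most $\beta+\varepsilon$. Therefore~\eqref{eq:i} holds for
\[
s=(1-\alpha)\one-Ax-Br+\tau Sy,\qquad u=r+\tau Wy,\qquad h=(1-\alpha)(1+\one^Ty).
\]
Write $Ax+Br=Jx+B(r-Fx)$ and complete two squares in $y^Ts$. This gives
\[
h+\tau\varepsilon|y|^2\le1-\alpha+\frac{|x|^2}{4\tau}+\frac{|r|^2+\|F\|^2|x|^2}{2\tau\sigma}+y^Ts,
\]
which is~\eqref{eq:ii}. The bound $\SDP_\rho(|r|^2)$ is finite. So as $\sigma\to\infty$ and $\varepsilon\to0$, the constant $c'$ tends to $1-\alpha+\beta\rho^2/(4(1-\alpha))$, which is less than $1$. Lemma~\ref{lem:net} gives a certified network. It outputs $r=\pi_0(x)$ wherever $(1-\alpha)\one-Ax-Br\ge0$.
\end{proof}

\section{Proof for the box}\label{app:box}

Let $p=\infty$. For an affine policy that is safe on $D_\rho$, \eqref{eq:Ra}, \eqref{eq:Rc} and~\eqref{eq:rows} give
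\[
\kappa=\sum_i\ip{J_i}{\pE\,y_ix}\le\sum_i\omega_i\|J_i\|_1\le1/\rho .
\]
This is the comparison with affine policies from~\cite{XB}. With Theorem~\ref{thm:exact} and Lemma~\ref{lem:aff}, it proves the first claim of Theorem~\ref{thm:box}.

\subsection{A sparse actuator matrix}

Fix an integer $R\ge1$ and let the integer $w$ tend to infinity. Implicit constants may depend on $R$. Put
\[
d=w^{2R+2},\qquad n=d\lceil\ln d\rceil^2,\qquad\Delta=nw/d=w^{1+o(1)} .
\]
Let $C$ be a random $n\times d$ matrix with independent rows $c_a$. Each row has a uniformly random support of size $w$, filled with independent uniform signs. We view $C$ as a signed bipartite graph on its rows and columns. A walk is \emph{nonbacktracking} if it never uses the same edge twice in succession.

\begin{lemma}\label{lem:random}
With probability tending to one, the following hold.
\begin{enumerate}
\item Every column degree $\Delta_j$ lies in $[1,2\Delta]$.
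\item $\|C\zeta\|_1\ge\sqrt w\,\|\zeta\|_1$ for all $\zeta\in\R^d$.
\item Any two vertices, possibly equal, are joined by $O(1)$ nonbacktracking walks of length at most $2R+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $\Delta_j$ is binomial with mean $\Delta\gg\ln d$. Chernoff's bound gives part 1, and also $\E\max_j\Delta_j=O(\Delta)$.

For part 2, fix $\zeta$ with $\|\zeta\|_1=1$. Apply~\eqref{eq:khin} and the Cauchy--Schwarz inequality on the support of each row. This gives $\E\|C\zeta\|_1\ge\Delta/\sqrt{3w}$, which is of order $\sqrt w\ln^2d$. The symmetrization and contraction inequalities~\cite[Lemma 6.3 and Theorem 4.12]{LT} give, with independent signs $\sigma_a$,
\[
\E\sup_{\|\zeta\|_1\le1}\Big|\|C\zeta\|_1-\E\|C\zeta\|_1\Big|\le4\,\E\Big\|\sum_a\sigma_ac_a\Big\|_\infty .
\]
Given the supports, coordinate $j$ of the last sum is a sum of $\Delta_j$ independent signs. So the right side is $O(\sqrt{\Delta\ln d})=O(\sqrt w\ln^{3/2}d)$. Markov's inequality proves part 2.

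For part 3, start with two vertices and no edges. Repeatedly add a nonbacktracking walk of length at most $2R+1$ between them that contains a new edge.

A walk that adds $e$ edges adds at most $e-1$ vertices. Indeed, each new vertex is first reached along its own new edge. The last new vertex, if there is one, must then be left along a further new edge, because the walk cannot backtrack and ends at an old vertex.

The graph has at most $2n$ vertices, and any fixed $e$ edges are all present with probability at most $(w/d)^e$. In a union bound, each added walk therefore contributes a factor
\[
O\big((2n)^{e-1}(w/d)^e\big)=O\big(\Delta^{2R}w/d\big)=w^{-1+o(1)} .
\]
There are $w^{4R+4+o(1)}$ pairs of vertices. With probability tending to one, the process thus stops after fewer than $4R+5$ walks for every pair. All the walks in question then lie in a subgraph with $O(1)$ edges, so there are $O(1)$ of them.
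\end{proof}

Fix such a matrix. The task is to produce $x=C^Tg$ with $\|g\|_\infty\le1$. By part 2, $C^T$ is surjective, so the solutions $g$ are linear in $x$ and in a free control $u$. This gives a symmetric specification with $m=2n$. The feasible states have support function $\|C\zeta\|_1$, so part 2 also gives
\begin{equation}\label{eq:boxopt}
\ropt\ge\sqrt w .
\end{equation}

\subsection{A solution of the relaxation}

We need vectors that are large in one coordinate while their images under $C$ are uniformly small. We adapt the tree vectors of Guruswami, Manohar and Mosheiff~\cite{GMM}.

Let $W_t(o,l)$ be the sum, over nonbacktracking walks of length $t$ from column $l$ to vertex $o$, of the product of the edge signs. Every row has degree $w$. So $CW_0=W_1$, and $CW_{2t}=W_{2t+1}+(w-1)W_{2t-1}$ for $t\ge1$. Consequently,
\[
U=\sum_{t=0}^R(1-w)^{-t}W_{2t}\qquad\text{satisfies}\qquad CU=(1-w)^{-R}W_{2R+1}.
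\]
By Lemma~\ref{lem:random}, the entries of these $W_t$ are $O(1)$, and each column of $W_{2t}$ has at most $(2\Delta w)^t$ nonzero entries. Hence, uniformly in $a$ and $l$,
\begin{equation}\label{eq:U}
U_{ll}=1+O(1/w),\qquad|(CU)_{al}|=O(w^{-R}),\qquad\sum_jU_{jl}^2\le w^{o(1)} .
\end{equation}

\begin{proof}[Proof of the second claim of Theorem~\ref{thm:box}]
We define a random pair $(x,y)$. Choose a column $j$ with probability $\Delta_j/(nw)$, and an independent uniform sign $\sigma$. For a scale $\lambda>0$, put $x_l=\lambda\sigma U_{jl}$. Let $y$ be the uniform probability vector on the $\Delta_j$ constraints $\sigma C_{aj}g_a\le1$ with $C_{aj}\ne0$.

For every state $x'$ and control $u$,
\[
y^T(Ax'+Bu)=\sigma(C^Tg)_j/\Delta_j=\sigma x'_j/\Delta_j .
\]
Thus $y\in Y$, and the expectation over $(j,\sigma)$ satisfies~\eqref{eq:Ra} and~\eqref{eq:Rb}. If $i$ is the constraint $\pm g_a\le1$, then
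\[
\E y_i=\frac1{2n},\qquad\E\,y_ix_l=\pm\frac{\lambda\,(CU)_{al}}{2nw},\qquad\E x_l^2\le\frac{2\lambda^2}d\sum_jU_{jl}^2 .
\]
By~\eqref{eq:U} and $d=w^{2R+2}$, both~\eqref{eq:Rc} and the input constraint at radius $1$ hold for some $\lambda=w^{R+1-o(1)}$. Therefore
\[
\kappa\ge\E\,y^TAx=\frac\lambda{nw}\sum_jU_{jj}=(1+o(1))\frac\lambda\Delta=w^{R-o(1)} .
\]
Theorem~\ref{thm:exact} and~\eqref{eq:boxopt} now give
\[
\frac{\ropt}{\rone}\ge w^{R+1/2-o(1)}=d^{\frac12-\frac1{4R+4}-o(1)} .
\]
Choose $R$ with $1/(4R+4)<\varepsilon$, and take $w$ large.
\end{proof}

\end{document}
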